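\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Perr}{\mathsf{P_{err}}}
\newcommand{\DMS}{\mathsf{DMS}_{q,K}(p)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{InfTheorem}{Informal Theorem}

\begin{document}
\title{A Short Proof of the Rate Threshold for Reconstructing Reed--Solomon Codes from Noisy Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{sequence reconstruction problem}, a codeword must be recovered from several noisy copies. Singhvi, Kiah and Yaakobi gave a Koetter--Vardy decoder for Reed--Solomon codes read $K\ge2$ times through a $q$-ary symmetric channel with substitution probability $p\le K^{-1/(K-1)}$, together with a rate threshold depending only on $(p,K)$. We give a short proof that their decoder has exponentially small error probability at every fixed rate below this threshold, once the blocklength and the multiplicities are large. The proof uses one union bound and a three-row table, and holds for all $p\in(0,1)$. Changing one weight in the decoder covers the threshold rate itself. An example shows that the unchanged decoder can fail at exactly that rate.
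\end{abstract}

\section{Introduction}
Levenshtein's \emph{sequence reconstruction problem}~\cite{L01} asks how to recover a codeword from several corrupted copies, called \emph{reads}. It arises in DNA storage, where strands are sequenced repeatedly and the outer code is often a Reed--Solomon (RS) code~\cite{RS60}.

\begin{definition}
Given distinct $\alpha_1,\ldots,\alpha_n\in\F_q$ and $1\le k\le n$, the $[n,k]_q$ RS code consists of the vectors $(f(\alpha_1),\ldots,f(\alpha_n))$ with $f\in\F_q[X]$ of degree less than $k$. Its rate is $R=k/n$. Note that $q\ge n$.
\end{definition}

We consider $K$ independent reads of an RS codeword, in which every symbol is substituted with probability $p$.

\subsection{Prior Work}
Building on~\cite{SCKY24}, Singhvi, Kiah and Yaakobi~\cite{SKY26} turn the reads into a multiplicity matrix, run the Koetter--Vardy (KV) list decoder, and return the listed codeword of highest score. Their main result~\cite[Theorem~4]{SKY26} states that this decoder is reliable at large blocklength when $p\le K^{-1/(K-1)}$ and the rate is at most
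\begin{equation}\label{eq:Rstar}
R^*:=\frac{K\bigl(1-p^K-(K-1)(1-p)p^{K-1}\bigr)^2}{1+(K-1)\bigl(1-p^K-K(1-p)p^{K-1}\bigr)}.
\end{equation}
Their proof sorts the positions into four types, computes the probabilities of the types exactly, bounds the resulting multinomial expressions from both sides, and carries these bounds through a concentration argument.

Two steps of that proof need repair. First, it charges $\binom m2$ constraints for a point of multiplicity $m$, instead of $\binom{m+1}2$. Second, it allows a competing codeword only a $(k-1)/n$ fraction of the positions with a correct majority, although a codeword can match any $k-1$ of them. The resulting term, which is linear in $n$, is then omitted in~\cite[Corollary~3]{SKY26}. We use none of the lemmas of~\cite{SKY26}, and we prove our own finite-length bound.\footnote{The finite-length statement~\cite[Theorem~3]{SKY26} cannot hold as printed. For large $n$, its hypothesis is met by $K=2$, $\mu=1$, $p=0.1$ and $R=0.992$, whereas the capacity tends to $1-p^K=0.99$.}

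\subsection{Our Contributions}
Our proof rests on two observations. First, wrong reads rarely coincide, and when they do not, a position's contribution to the analysis depends only on whether it has zero, one, or at least two correct reads. Three binomial probabilities therefore replace the exact enumeration and its estimates. Second, with high probability no wrong codeword appears in the reads at many more than $k$ positions. This gives the transmitted codeword the highest score at all rates below $1-p^K$, so no condition on $p$ is needed.

\begin{InfTheorem}[Informal statement of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Fix $K\ge2$ and $p\in(0,1)$. At any fixed rate below $R^*$, the decoder of~\cite{SKY26} with large constant multiplicities reconstructs every sufficiently long RS code in polynomial time, with exponentially small error probability. After one weight in the decoder is increased, this holds for all $R\le R^*$.
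\end{InfTheorem}

The abstract of~\cite{SKY26} speaks of rates below $R^*$, while its Theorem~4 also allows equality. For the unchanged decoder the equality case is false in general (Proposition~\ref{prop:end}). That counterexample occupies the appendix and plays no part in the proof of the results above.

\subsection{Related Work}
Using concentration to place the transmitted codeword on the KV list is a known method. Duggan and Barg~\cite{DB07} and M\'arquez-Corbella and Tillich~\cite{MT17} do so for multiplicities proportional to the posterior probabilities, and we apply Hoeffding's inequality as in~\cite[Lemma~6]{MT17}. Duggan and Barg also bound the probability of selecting the wrong codeword from the list, for a random generalized RS code. To treat a fixed code, we prove a $K$-read version of the fact that, over a large alphabet, random errors rarely leave a second codeword near the received word; see Rudra and Uurtamo~\cite{RU10}, who extend a result of McEliece, and also~\cite{BCDZ25}. Over prime fields, recent algorithms list-decode and list-recover RS codes up to capacity~\cite{BCPZZ26,J26}. We do not use them, as our subject is the KV decoder over an arbitrary finite field.

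\subsection{Soft Decoding \`a la Koetter and Vardy}
\begin{definition}[\cite{KV03}]
A multiplicity matrix $M$ assigns an integer $m_j(x)\ge0$ to each position $j$ and symbol $x\in\F_q$. Its cost, and the score of a word $\bfc$, are
\[
C(M):=\sum_{j,x}\binom{m_j(x)+1}{2},\qquad \cS_M(\bfc):=\sum_j m_j(c_j).
\]
\end{definition}

Give $X^uY^v$ the weighted degree $u+(k-1)v$. The KV algorithm finds a nonzero $Q(X,Y)$ of least weighted degree that vanishes to order at least $m_j(x)$ at every point $(\alpha_j,x)$. Its list $\cL$ consists of the codewords whose polynomial $f$ satisfies $Q(X,f(X))=0$. Linear algebra and root finding~\cite{B70,RR00} compute $\cL$ in expected time polynomial in $n$, $C(M)$ and $\log q$, or deterministically with $q$ in place of $\log q$. We include the standard proof of its guarantee.

\begin{theorem}[\cite{GS99,KV03}]\label{thm:kv}
Every codeword $\bfc$ with $\cS_M(\bfc)>\Delta:=\sqrt{2(k-1)C(M)}$ belongs to $\cL$.
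\end{theorem}
\begin{proof}
More than $C(M)$ monomials $X^uY^v$ have weighted degree at most $\Delta$. This is clear for $k=1$. For $k\ge2$, their squares $[u,u+1]\times[v,v+1]$ cover, with room to spare, a right triangle with legs $\Delta$ and $\Delta/(k-1)$, whose area is $C(M)$. The vanishing conditions are $C(M)$ homogeneous linear equations, so $Q$ has weighted degree at most $\Delta$. If $f$ is the polynomial of $\bfc$, then $Q(X,f(X))$ has degree at most $\Delta$ and at least $\cS_M(\bfc)$ zeros counted with multiplicity. Hence it is zero.
\end{proof}

\section{Sequence Reconstruction over the $K$-Draw Symmetric Channel}
Fix $K\ge2$, $p\in(0,1)$ and a transmitted RS codeword $\bfc$. The channel $\DMS$ outputs $K$ reads. The $j$-th symbol of each read is $c_j$ with probability $1-p$, and is otherwise uniform on $\F_q\setminus\{c_j\}$. All $Kn$ symbols are independent. We say that a word $\bfc'$ is \emph{seen} at position $j$ if some read has the symbol $c'_j$ there.

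\begin{lemma}\label{lem:seen}
For $t\ge0$, the probability that some codeword $\bfc'\ne\bfc$ is seen at $k+t$ or more positions is at most $(2K+2)^nq^{-t}$.
\end{lemma}
\begin{proof}
For such a $\bfc'$, let $I$ be the set of positions where it equals $\bfc$, and let $J$ be the set of other positions where it is seen. Then $|I|<k$ and $|I|+|J|\ge k+t$. Fix disjoint sets $I,J$ obeying these inequalities. At most $q^{k-|I|}$ codewords equal $\bfc$ exactly on $I$. Each is seen throughout $J$ with probability at most $(K/(q-1))^{|J|}\le(2K/q)^{|J|}$. The pair $(I,J)$ therefore contributes at most $(2K)^{|J|}q^{-t}$ to the union bound. The sum of $(2K)^{|J|}$ over all disjoint pairs is $(2K+2)^n$.
\end{proof}

\section{RS Codes over the $\DMS$ Channel}
Algorithm~\ref{alg} has a rational parameter $\lambda\ge K$ and a positive integer parameter $\mu$, always taken so that $\lambda\mu$ is an integer. For $\lambda=K$ it is exactly the decoder of~\cite[Algorithms~1 and~2]{SKY26}.

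\begin{algorithm}[H]
\caption{Reconstruction with parameters $\lambda$ and $\mu$}\label{alg}
\DontPrintSemicolon
For all $j$ and $x$, let $w_j(x)$ be the number of reads with symbol $x$ at position $j$\;
For each $j$ at which $w_j$ has a unique maximizer, reset $w_j$ to $\lambda$ at that symbol and to $0$ elsewhere\;
Run the KV algorithm with $m_j(x)=\mu w_j(x)$ to obtain $\cL$\;
Return the codeword of highest score in $\cL$, or FAILURE if there is no unique such codeword\;
\end{algorithm}

At every position, $\max_xw_j(x)\ge1$ and $\sum_xw_j(x)\le\lambda$. In particular $C(M)\le(\lambda\mu)^2n$, so the algorithm runs in polynomial time. Let $\Perr$ be the probability that it does not return $\bfc$. Our bounds hold for every $\bfc$, and hence also on average.

A position has zero, one, or at least two correct reads with respective probabilities
\[
b:=p^K,\qquad a:=K(1-p)p^{K-1},\qquad s:=1-a-b.
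\]
Put
\[
\sigma:=\lambda s+a,\qquad \tau:=\lambda^2s+K(1-s),\qquad R_\lambda:=\sigma^2/\tau.
\]
We first give the finite-length bound.

\begin{theorem}\label{thm:finite}
Let $\epsilon>0$ and $q\ge\lambda^2K^2/\epsilon$. If
\begin{equation}\label{eq:hyp}
\sqrt{R(\tau+\epsilon+\lambda/\mu)}\le\sigma-\epsilon
\qquad\text{and}\qquad R\le1-b-2\epsilon,
\end{equation}
then $\Perr\le3e^{-n\epsilon^2/(2\lambda^4)}+(2K+2)^nq^{-\epsilon n}$.
\end{theorem}
\begin{proof}
Define
\[
A_j:=w_j(c_j),\qquad B_j:=\sum_xw_j(x)^2,\qquad G_j:=\max_xw_j(x)-w_j(c_j).
\]
These variables lie in $[0,\lambda^2]$, and different positions are independent. Two wrong reads coincide at position $j$ with probability at most $\binom K2/(q-1)\le K^2/(2q)\le\epsilon/(2\lambda^2)$. When no two coincide, the values are as follows.
\[
\begin{array}{c|c|ccc}
\text{correct reads}&\text{probability of this count}&A_j&B_j&G_j\\\hline
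\ge2&s&\lambda&\lambda^2&0\\
1&a&1&K&0\\
0&b&0&K&1
\end{array}
\]
So the means of $A_j,B_j,G_j$ are within $\epsilon/2$ of $\sigma,\tau,b$. By Hoeffding's inequality~\cite{H63}, an average of $n$ independent variables in $[0,\lambda^2]$ deviates from its mean by at least $\epsilon/2$ in a given direction with probability at most $e^{-n\epsilon^2/(2\lambda^4)}$. Apply this three times, and apply Lemma~\ref{lem:seen} with $t=\epsilon n$. Outside an event of the stated probability,
\[
\sum_jA_j\ge(\sigma-\epsilon)n,\qquad
\sum_jB_j\le(\tau+\epsilon)n,\qquad
\sum_jG_j\le(b+\epsilon)n,
\]
and every codeword $\bfc'\ne\bfc$ is unseen at more than $(1-R-\epsilon)n\ge(b+\epsilon)n$ positions. We show that the algorithm then returns $\bfc$.

We have $2C(M)\le\mu^2\sum_jB_j+\mu\lambda n\le\mu^2n(\tau+\epsilon+\lambda/\mu)$. By~\eqref{eq:hyp},
\[
\sqrt{2(k-1)C(M)}<\mu n\sqrt{R(\tau+\epsilon+\lambda/\mu)}\le\mu\sum_jA_j=\cS_M(\bfc),
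\]
so $\bfc\in\cL$ by Theorem~\ref{thm:kv}.

Now let $\bfc'\ne\bfc$ be a codeword. At every position, $w_j(c'_j)-w_j(c_j)\le G_j$. Where $\bfc'$ is unseen, this bound improves to $G_j-1$, because $w_j(c'_j)=0\le\max_xw_j(x)-1$. Summing over $j$ gives
\[
\cS_M(\bfc')-\cS_M(\bfc)<\mu\Bigl(\sum_jG_j-(b+\epsilon)n\Bigr)\le0.\qedhere
\]
\end{proof}

Letting the blocklength grow gives the rate threshold.

\begin{theorem}\label{thm:main}
Fix $K\ge2$, $p\in(0,1)$, a rational $\lambda\ge K$, and $0<R_0<R_\lambda$. There are $\gamma>0$, $\mu_0$ and $n_0$ such that, for $\mu\ge\mu_0$, Algorithm~\ref{alg} has $\Perr\le4e^{-\gamma n}$ on every RS code of length $n\ge n_0$ and rate at most $R_0$.
\end{theorem}
\begin{proof}
By the Cauchy--Schwarz inequality, $\sigma^2\le(\lambda^2s+a)(s+a)\le\tau(1-b)$. Thus $R_0<\sigma^2/\tau\le1-b$, and~\eqref{eq:hyp} holds for a small fixed $\epsilon>0$ and all $\mu\ge\lambda/\epsilon$. Since $q\ge n$, Theorem~\ref{thm:finite} applies for large $n$. With $\gamma=\epsilon^2/(2\lambda^4)$, its last term is at most $((2K+2)n^{-\epsilon})^n\le e^{-\gamma n}$ for large $n$.
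\end{proof}

\begin{corollary}\label{cor:main}
Let $K\ge2$ and $p\in(0,1)$. For the decoder of~\cite{SKY26}, where $\lambda=K$, Theorem~\ref{thm:main} applies to every positive $R_0<R^*$. For any rational $\lambda$ with $K<\lambda\le K+p/(1-p)$, it also applies to $R_0=R^*$.
\end{corollary}
\begin{proof}
At $\lambda=K$ we have $\sigma=K(1-p^K-(K-1)(1-p)p^{K-1})$ and $\tau=K(1+(K-1)s)$, so $R_K=R^*$. Moreover, $dR_\lambda/d\lambda=2s\sigma\bigl(K(1-s)-\lambda a\bigr)/\tau^2$, which is positive for $K\le\lambda<K(1-s)/a=K+p/(1-p)$.
\end{proof}

As $q\to\infty$, the weight $\lambda=K+p/(1-p)$ corresponds to the posterior-proportional multiplicities of~\cite{KV03,MT17}. The next proposition, proved in the appendix, explains why the decoder has to be changed at $R=R^*$.

\begin{proposition}\label{prop:end}
Let $\lambda=K=2$ and $p=1/2$, so that $p\le K^{-1/(K-1)}$ and $R^*=2/5$. Fix $\mu>50$. For $n$ divisible by $5$, take the $[n,2n/5]_q$ RS code with $\alpha_j=j$, where $q$ is a prime that is sufficiently large in terms of $n$ and $\mu$. Then $\Perr\to1$ as $n\to\infty$.
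\end{proposition}

\section{Conclusion}
The threshold of~\cite{SKY26} is the ratio $\sigma^2/\tau$, and both of its terms can be read from a three-row table. Below it, with high probability, the transmitted codeword is on the KV list and outscores every other codeword. This holds for every $p\in(0,1)$ and every sufficiently long RS code, and a larger weight on the majority symbol extends it to the threshold rate itself.

\begin{thebibliography}{99}
\bibitem{B70} E.~R. Berlekamp. Factoring polynomials over large finite fields. \emph{Math. Comp.}, 24:713--735, 1970.
\bibitem{BCDZ25} J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang. Unique decoding of Reed--Solomon and related codes for semi-adversarial errors. arXiv:2504.10399, 2025.
\bibitem{BCPZZ26} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng. Algorithmic list decoding of Reed--Solomon codes up to capacity. arXiv:2609.08005, 2026.
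\bibitem{DB07} A.~Duggan and A.~Barg. Performance analysis of algebraic soft-decision decoding of Reed--Solomon codes. arXiv:cs/0701018, 2007.
\bibitem{EKL95} L.~Ein, O.~K\"uchle, and R.~Lazarsfeld. Local positivity of ample line bundles. \emph{J. Differential Geom.}, 42:193--219, 1995.
\bibitem{EL93} L.~Ein and R.~Lazarsfeld. Seshadri constants on smooth surfaces. \emph{Ast\'erisque}, 218:177--186, 1993.
\bibitem{GS99} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inf. Theory}, 45(6):1757--1767, 1999.
\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{J26} F.~G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes. arXiv:2609.05870, 2026.
\bibitem{KV03} R.~Koetter and A.~Vardy. Algebraic soft-decision decoding of Reed--Solomon codes. \emph{IEEE Trans. Inf. Theory}, 49(11):2809--2825, 2003.
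\bibitem{L01} V.~I. Levenshtein. Efficient reconstruction of sequences. \emph{IEEE Trans. Inf. Theory}, 47(1):2--22, 2001.
\bibitem{MT17} I.~M\'arquez-Corbella and J.-P. Tillich. Attaining capacity with algebraic geometry codes through the $(U|U+V)$ construction and Koetter--Vardy soft decoding. arXiv:1701.07112, 2017.
\bibitem{RS60} I.~S. Reed and G.~Solomon. Polynomial codes over certain finite fields. \emph{J. SIAM}, 8(2):300--304, 1960.
\bibitem{RR00} R.~M. Roth and G.~Ruckenstein. Efficient decoding of Reed--Solomon codes beyond half the minimum distance. \emph{IEEE Trans. Inf. Theory}, 46(1):246--257, 2000.
\bibitem{RU10} A.~Rudra and S.~Uurtamo. Two theorems in list decoding. arXiv:1001.1781, 2010.
\bibitem{SCKY24} S.~Singhvi, R.~Con, H.~M. Kiah, and E.~Yaakobi. An optimal sequence reconstruction algorithm for Reed--Solomon codes. In \emph{Proc. IEEE ISIT}, pages 2832--2837, 2024.
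\bibitem{SKY26} S.~Singhvi, H.~M. Kiah, and E.~Yaakobi. Reconstructing Reed--Solomon codes from multiple noisy channel outputs. arXiv:2601.09947, 2026.
\end{thebibliography}

\section*{Appendix}
This appendix concerns only the counterexample at $R=R^*$. Step~2 borrows the idea of differentiating with respect to a general point from~\cite{EL93,EKL95}. We write $z_+=\max(z,0)$. Degrees of bivariate polynomials are weighted, and implied constants may depend on $\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:end}]
After the substitution $Y\mapsto Y+f(X)$ we may assume $\bfc=\boldsymbol0$, so success requires $Y\mid Q$. Condition on which symbols of the reads are wrong. With probability tending to $1$, the numbers of positions with two, one and zero correct reads are $n/4$, $n/2$ and $n/4$, up to $o(n)$.

Replace the wrong symbols by independent indeterminates, and let $F$ be the field they generate over $\mathbb Q$. The least degree $D$ of an interpolation polynomial, and whether one of that degree is divisible by $Y$, are determined by the ranks of finitely many matrices of integer polynomials in these indeterminates. For a large enough prime $q$, the Schwartz--Zippel lemma shows that, with probability at least $1-1/n$, the wrong symbols are distinct and give the same ranks. So it suffices to suppose that an interpolation polynomial over $F$ of degree $D$ is divisible by $Y$, and to reach a contradiction for large $n$.

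\emph{Step 1: the degree.} The cost is $(5\mu^2/4+\mu)n+o(n)$. Define $\theta$ by
\begin{equation}\label{eq:theta}
\sum_{l\ge0}(\mu+\theta-2l/5)_+=5\mu^2/4+\mu.
\end{equation}
Counting monomials gives $D\le(\mu+\theta)n+o(n)$. Summing over $l\le\lfloor5\mu/2\rfloor$ gives $\theta=\mu/(5\mu+2)$ for even $\mu$, and $\theta=(\mu-1/10)/(5\mu+1)$ for odd $\mu$. In both cases $3/20<\theta<1/5$.

\emph{Step 2: a span of monomials.} Let $\cI$ be the ideal of multiples of $Y$ that satisfy the vanishing conditions. Let $V_d$ be the $F(X)$-span of its elements of degree at most $d$. These spaces increase with $d$, and $1\le\dim V_d=O(1)$ for $D\le d\le D+n$. Hence $V_d=V_{d+1}\ne0$ for some $d=D+O(1)$.

If $y$ is an indeterminate at position $j$, then $\partial_y$ lowers the order of vanishing at $(j,y)$ by at most one and preserves all the other conditions. So $(X-j)\partial_y$ preserves $\cI$ and raises degrees by at most one. The derivation $Y\partial_Y+\sum_yy\partial_y$ fixes $Y$ and each $Y-y$, and kills each $X-j$, so it preserves $\cI$ without raising degrees. It follows that the $F(X)$-linear map $Y\partial_Y$ sends $V_d$ into $V_{d+1}=V_d$. Its eigenvalues on the powers of $Y$ are distinct. Therefore $V_d$ has a basis $\{Y^l:l\in T\}$, where $0\notin T$ and $r:=|T|\ge1$.

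\emph{Step 3: counting conditions.} Choose $r$ elements of $\cI$ of degree at most $d$ that span $V_d$. The submodule they generate in $P:=\bigoplus_{l\in T}F[X]Y^l$ has $F$-codimension equal to the degree of their determinant, which is at most $\sum_{l\in T}(d-l(k-1))$. This bounds the rank of the vanishing conditions on $P$. By the Chinese remainder theorem, that rank is the sum of the ranks at the individual positions.

A position with two correct reads has rank $\sum_{l\in T}(2\mu-l)_+$. At any other position $j$, with reads $y$ and $y'$, the conditions say that the coefficient of $(X-j)^{\mu-m}$ is divisible by $(Y-y)^m(Y-y')^m$ for $1\le m\le\mu$. Specializing the indeterminates cannot raise the rank of these conditions. With one correct read, setting $y=y'=0$ gives rank $\sum_{l\in T}(\mu-\lfloor l/2\rfloor)_+$. With no correct read, setting $y=y'=1$ gives rank $\sum_{m=1}^\mu\min(r,2m)$, by the Vandermonde determinant. Dividing by $n$, we obtain
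\begin{equation}\label{eq:rank}
\sum_{l\in T}h(l)\ge\frac14\sum_{m=1}^\mu\min(r,2m)-o(1),
\end{equation}
where
\[
h(l):=\mu+\theta-\tfrac25l-\tfrac14(2\mu-l)_+-\tfrac12(\mu-\lfloor l/2\rfloor)_+.
\]

\emph{Step 4: the contradiction.} For $l\le2\mu$ we have $h(l)=\theta+l/10-(l\bmod2)/4\ge0$. Together with~\eqref{eq:theta}, this gives $\sum_{l\ge0}h(l)_+=\mu(\mu+1)/4$.

If $r\ge2\mu$, the right side of~\eqref{eq:rank} is $\mu(\mu+1)/4-o(1)$. The left side is at most $\mu(\mu+1)/4-\theta$, because $0\notin T$ and $h(0)=\theta$. This is impossible for large $n$.

If $r<2\mu$, use the bound $h(l)\le\theta+\mu/5-\max\{(2\mu-l)/10,\,2(l-2\mu)/5\}$. For $u\ge0$, the maximum is at most $u$ for at most $25u/2+1$ integers $l$. So the $i$-th largest value of $h$ is at most $\theta+\mu/5-2(i-1)/25$, and the left side of~\eqref{eq:rank} is at most $r(\mu/5-r/25+1/4)$. The right side is at least $\frac14\int_0^\mu\min(r,2z)\,dz-o(1)=r(\mu/4-r/16)-o(1)$. It therefore exceeds the left side by at least $r(\mu/200-1/4)-o(1)$, which is positive for large $n$ since $\mu>50$.
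\end{proof}
\end{document}
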